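# How wrong can an independent crowd be? Jury theorems when the state is a common effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical jury theorems assume that opinions are independent given the state of the world. This can fail for perfectly independent opinions if the state is a common effect of them or of their private causes. We ask what can still be guaranteed about the majority on a binary question, when each of an odd number $n$ of individuals is right with probability at least $\frac12$ in each state. For networks in which opinions are linked only through the state, with $r$ individuals upstream of it and the rest downstream, we find the exact worst-case probability of a correct majority for all $n$ and $r$. It is $\frac12$ for $r\le2$ and smaller for $r\ge3$. It always exceeds $2\Phi(-\sqrt{\ln4})\approx0.239$, and no larger constant works. For large groups with unconditionally independent opinions, the competence needed to guarantee beating a coin toss is asymptotically $\frac12+0.2366\ldots/\sqrt n$. At any fixed competence above $\frac12$, the worst-case error of such groups is asymptotically equal to Condorcet's.

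## 1 Introduction

Can the majority of independent, competent individuals be wrong more often than right? If so, how much more often?

Consider three forecasters. Each observes a separate factor and accordingly predicts 'yes' or 'no', with equal probability and independently of the others. The three factors jointly cause the outcome. A unanimous forecast always comes true, while a two-to-one forecast comes true one time in five. Each forecaster is then right with probability $0.55$, whichever outcome obtains. Condorcet's formula would give the majority a reliability of about $0.57$. Its actual reliability is $0.40$.

The causal structure of this example comes from Dietrich and Spiekermann (2013). They prove that, if no opinion causes another, opinions are independent given their common causes. They also prove that independence survives further conditioning on the state, provided the state is not a common effect of opinions or of their private causes. Their jury theorems need this further conditioning. The excluded networks, which include self-fulfilling prophecies and teams whose members watch different causes of one event, are left without a jury theorem.

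This paper supplies one. Section 2 distinguishes individuals upstream of the state from individuals downstream of it. Section 3 finds the exact worst case for every such division of the group, assuming competence of at least $\frac12$ in each state. Independence turns out to give a guarantee that does not vanish with group size, although the majority can be wrong about 76% of the time. Section 4 determines how much competence removes the problem for large groups with unconditionally independent opinions.

The closest earlier work is that of Hong and Page (2009), who show that independent predictions typically have negatively correlated correctness. He, Sandomirskiy and Tamuz (2021) study unconditionally independent signals in general and limit how informative they can all be. The proof of Theorem 4 uses an information bound of this kind. Ladha (1992), Kaniovski (2010) and Pivato (2017) relate majority reliability to correlations between votes. Kuncheva et al. (2003) give the worst case without any independence assumption; under the competence assumption above it is $1/(n+1)$. Our worst cases adapt their 'pattern of failure', in which correct votes are wasted on landslides. To our knowledge, the worst case under independence has not been determined before.

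## 2 Independence upstream and downstream of the state

There are $n$ individuals, with $n$ odd. The state $\mathbf x$ and the opinions $\mathbf o_1,\dots,\mathbf o_n$ take values in $\{-1,+1\}$. Let $R_i$ be the event $\mathbf o_i=\mathbf x$, and let $M$ be the event that the majority is correct.

**Competence at level $p$.** $\Pr(R_i\mid x)\ge p$ for every individual $i$ and every state $x$ of positive probability.

We call level $\frac12$ *Minimal Competence*. *Classical Competence* is the case of equality throughout, for some $p\in(\frac12,1)$.

Following Dietrich and Spiekermann, opinions satisfy *Unconditional Independence* (UI) if they are independent, and *State-Conditional Independence* (SI) if they are independent given $\mathbf x$. They satisfy *Common-Cause-Conditional Independence* (CI) if they are independent given the family $\boldsymbol\chi$ of all variables that cause two or more opinions. The next condition interpolates between SI and UI.

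**Mixed Independence, MI($r$).** The opinions $\mathbf o_1,\dots,\mathbf o_r$ are unconditionally independent. Given $\mathbf x$, the block $(\mathbf o_1,\dots,\mathbf o_r)$ and the remaining opinions $\mathbf o_{r+1},\dots,\mathbf o_n$ are mutually independent.

Thus MI($n$) is UI, while MI(0) and MI(1) are both SI. Figure 1 shows a network that gives rise to MI($r$).

$$\mathbf o_i\leftarrow\mathbf c_i\rightarrow\mathbf x\rightarrow\mathbf o_j\qquad(i\le r<j)$$

*Figure 1: The first $r$ individuals observe separate causes of the state. The others observe its effects.*

More generally, take a finite causal network and delete the state. Suppose the opinions now lie in distinct connected components. Call an individual *downstream* if no arrow led from her component to the state. Call her *upstream* if some arrow did, but none led from the state to her component.

**Proposition 1.** *In such a network, suppose probabilities satisfy the Parental Markov Condition, individuals $1,\dots,r$ are upstream, and all others are downstream. Then MI($r$) holds.*

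## 3 The worst case for each division of the group: a general theorem

We first describe a crowd that will turn out to be the worst. Write $T_m$ for a sum of $m$ independent fair signs. Fix $1\le r\le n$, let the upstream opinions be independent fair signs, and let $T=T_r$ be their sum.

Given a *weight* $\rho\in[0,1]$, let the *threshold* $t$ be the smallest possible value of $|T|$ with
$$E\big[|T|\,1_{\{|T|>t\}}\big]\le\rho\,E|T|.$$
The *threshold sign* $\sigma$ equals $+1$ if $|T|>t$ and $-1$ if $|T|<t$. When $|T|=t$, it is randomized so that $E[|T|1_{\{\sigma=1\}}]=\rho E|T|$.

Now take $\rho=\frac12$ and set $\mathbf x=\sigma\operatorname{sgn}T$, reading $\operatorname{sgn}0$ as a fair sign. The state thus confirms large upstream majorities and overturns narrow ones. Let the downstream opinions be further independent fair signs. Everyone then has competence exactly $\frac12$, and the majority is correct with probability
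$$\gamma(n,r):=\Pr\big(\sigma|T|+U>0\big),$$
where $U$ is an independent copy of $T_{n-r}$.

**Theorem 1.** *Let $1\le r\le n$.*

*(a) Under MI($r$) and Minimal Competence, $\Pr(M)\ge\gamma(n,r)$.*

*(b) The bound is attained. It is also approached arbitrarily closely under Classical Competence, with equally likely states, in the network of Figure 1.*

*(c) $\gamma(n,r)=\frac12$ if $r\le2$, and $\gamma(n,r)<\frac12$ if $r\ge3$.*

Part (a) allows any probabilities for the states, and individuals of any biases and unequal competence. Among unbiased individuals, finding the worst case is a Neyman–Pearson problem. The work lies in showing that bias cannot make matters worse.

Part (c) separates two causal conditions. Two upstream individuals can already destroy SI, but it takes three to make a competent majority worse than a coin.

*Table 1: Values of $\gamma(n,r)$.*

| | $r\le2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ | $r=7$ |
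|---|---|---|---|---|---|---|
| $n=3$ | 1/2 | 1/4 | | | | |
| $n=5$ | 1/2 | 7/16 | 7/16 | 13/48 | | |
| $n=7$ | 1/2 | 15/32 | 15/32 | 41/96 | 3/8 | 13/48 |

These values have a universal floor. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2.** *For all odd $n$ and $1\le r\le n$,*
$$\gamma(n,r)\ \ge\ \gamma(n,n)\ >\ \gamma:=2\Phi\big(-\sqrt{\ln4}\big)=0.2390\ldots$$
*Moreover, $\gamma(n,n)\to\gamma$ as $n\to\infty$.*

Under CI, the opinions satisfy UI once $\boldsymbol\chi$ is fixed. Averaging over $\boldsymbol\chi$ therefore extends the floor to networks with arbitrary common causes.

**Corollary.** *If CI holds and $\Pr(R_i\mid\boldsymbol\chi,\mathbf x)\ge\frac12$ almost surely for all $i$, then $\Pr(M)\ge\gamma(n,n)>0.239$.*

The low guarantee is not peculiar to majority rule.

**Proposition 2.** *For every deterministic anonymous rule $F:\{-1,1\}^n\to\{-1,1\}$, there is a distribution satisfying UI and Minimal Competence under which $F$ is correct with probability at most $\gamma(n,n)$.*

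For $n\ge3$, every such rule thus has a worse guarantee than a dictator, who is right at least half the time.

## 4 Application to jury theorems

How much competence does an independent crowd need? We now assume UI, so that $r=n$. Let $P_n(\rho)$ be the probability that the threshold sign of weight $\rho$ equals $+1$, and put
$$J(\rho)=2\Phi\big(-\sqrt{-2\ln\rho}\big),\qquad J(0)=0.$$
Thus $\gamma(n,n)=P_n(\frac12)$ and $\gamma=J(\frac12)$. Let $W(n,p)$ be the infimum of $\Pr(M)$ under UI and competence at level $p$, with no restriction on the probabilities of the states.

**Theorem 3.** *(a) Assume UI, competence at level $p\ge\frac12$, and equally likely states. Then $\kappa:=n(2p-1)/E|T_n|$ is at most $1$, and*
$$\Pr(M)\ge P_n\Big(\frac{1+\kappa}2\Big)\ge J\Big(\frac{1+\kappa}2\Big).$$
*The first bound is attained for every $p$ with $0\le\kappa\le1$.*

*(b) If $(2p_n-1)\sqrt n\to\ell\in(0,0.49]$, then*
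$$W(n,p_n)\to J\Big(\frac{1+\ell\sqrt{\pi/2}}2\Big).$$

*(c) Let $\ell^*=4\varphi(\Phi^{-1}(\frac34))-2\varphi(0)=0.4732\ldots$, and suppose $(2p_n-1)\sqrt n\to\ell\in(0,\infty)$. For all large $n$, we have $W(n,p_n)<\frac12$ if $\ell<\ell^*$, and $W(n,p_n)>\frac12$ if $\ell>\ell^*$.*

Under SI, any competence above $\frac12$ makes the majority better than a coin. Under UI, the critical level is about $\frac12+0.2366/\sqrt n$. At that level Condorcet's formula already promises about 68%.

For fixed $p>\frac12$, the classical conclusions return. Let $\beta_{n,p}$ be Condorcet's probability that more than half of $n$ independent trials succeed, each with probability $p$. Dietrich and Spiekermann call the pair $(\boldsymbol\chi,\mathbf x)$ the *problem*. Their *Easy/Hard Dichotomy* says that, given the problem, either everyone is right with probability $p$ (an easy problem) or everyone is right with probability $1-p$ (a hard one).

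**Theorem 4.** *Fix $p\in(\frac12,1)$. There is a sequence $\varepsilon_n\to0$, depending only on $p$, with the following properties.*

*(a) Under UI and competence at level $p$,*
$$1-\Pr(M)\le(1+\varepsilon_n)(1-\beta_{n,p}).$$

*(b) Under CI and Easy/Hard Dichotomy with parameter $p$,*
$$|\Pr(M)-\Pr(\text{the problem is easy})|\le(1+\varepsilon_n)(1-\beta_{n,p}).$$

Part (a) is asymptotically exact, since a constant state gives error $1-\beta_{n,p}$. It holds because a large independent crowd can have fixed competence in both states only if one state is exponentially improbable.

Part (b) recovers the limit in Dietrich and Spiekermann's jury theorem for easy and hard problems, with an exponential rate. It needs no independence given the state. It therefore applies wherever no opinion causes another, provided the dichotomy holds.

## 5 Conclusion

Unconditional independence gives a guarantee of its own, summarized in Table 2.

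*Table 2: Worst-case probability of a correct majority in large groups.*

| | Minimal Competence | Fixed level $p>\frac12$ |
|---|---|---|
| No independence | tends to $0$ | tends to $2p-1$ |
| UI | tends to $0.2390\ldots$ | $1-(1+o(1))(1-\beta_{n,p})$ |
| SI | $\frac12$ | $\beta_{n,p}$ |

For barely competent individuals, it matters whether they observe causes of the state or effects of it. Observing effects independently keeps the majority at least as good as chance. Observing independent causes does not, once three individuals do so.

Two questions remain open here. One is the limit of $W$ for $\ell>0.49$. The other is the worst case when an individual's component both causes the state and is affected by it.

## A Appendix: Proofs

Throughout, $S=\mathbf o_1+\dots+\mathbf o_r$, $a_i=E\mathbf o_i$ and $c=2p-1$. We begin with three elementary facts.

First, competence at level $p$ says that $E[(\mathbf o_i-c)1_{\{\mathbf x=1\}}]$ and $E[(-\mathbf o_i-c)1_{\{\mathbf x=-1\}}]$ are nonnegative. Their sum is at least the absolute value of their difference, so
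$$E[\mathbf x\mathbf o_i]\ge c+|a_i-cE\mathbf x|.\tag{1}$$

Second, for $1\le j\le m+1$ with $j\equiv m+1\pmod2$,
$$\frac{\Pr(T_m=j+1)}{\Pr(T_m=j-1)}=\frac{m+1-j}{m+1+j}.\tag{2}$$

Third, let $0\le u<r$ with $u\equiv r-1\pmod2$. Conditioning on one sign gives $E[|T_r|1_{\{|T_r|>u\}}]=r\Pr(T_{r-1}=u)$. For $u\in\{0,1\}$ this equals $E|T_r|$. Hence, by (2),
$$\rho_u:=\frac{E[|T_r|1_{\{|T_r|>u\}}]}{E|T_r|}=\prod_{j=u-1,u-3,\ldots\ge1}\frac{r-j}{r+j}\le e^{-2\lfloor u^2/4\rfloor/r}.\tag{3}$$

**Proof of Proposition 1.** We use the theorem that d-separated sets of variables are conditionally independent (Pearl 2000, Theorem 1.2.4). Every path between distinct components passes through $\mathbf x$. On a path between two upstream components, $\mathbf x$ is a collider. So each upstream component is independent of the union of the other upstream components. On a path from a downstream component to any other component, $\mathbf x$ is not a collider. So, given $\mathbf x$, each downstream component is independent of the union of all other components. These statements imply MI($r$). ∎

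The following lemma controls the effect of bias.

**Lemma 1.** *Let $t$ be the threshold of weight $\frac12$ for $T_r$. Let $H$ be an odd, continuous, piecewise linear function that is nondecreasing and concave on $[0,\infty)$, with $H(t)=t$. Put $\psi(s)=|H(s)-s|$. If $\mathbf o_1,\dots,\mathbf o_r$ are independent, then*
$$E\psi(S)\le E\psi(T_r)+\sum_{i\le r}|a_i|.$$

*Proof.* The function $\psi$ is even. On $(0,t)$ we have $\psi=H-s\le t$ and $\psi'=H'-1\ge-1$. On $(t,\infty)$ we have $\psi=s-H$ and $0\le\psi'\le1$.

Generate the opinions independently as follows. With probability $|a_i|$, opinion $i$ is frozen at $\operatorname{sgn}a_i$; otherwise it is a fair sign. The expected number of frozen opinions is $\sum|a_i|$.

Condition on the set of frozen opinions. Let $k$ be their number and $d$ their sum, and put $m=r-k$ and $G(y)=E\psi(T_m+y)$. It suffices to prove
$$G(d)\le E\psi(T_r)+k.\tag{4}$$

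*Case 1: $k\ge t$.* Let $\psi_1$ be $0$ on $[-t,t]$ and $\psi$ elsewhere. It is convex and 1-Lipschitz. For every $y$ we have $\psi(y+d)\le\psi_1(y)+k$. This follows from $\psi\le t\le k$ if $|y+d|\le t$, and from the Lipschitz property otherwise. By Jensen's inequality,
$$G(d)\le E\psi_1(T_m)+k\le E\psi_1(T_r)+k\le E\psi(T_r)+k.$$

*Case 2: $k<t$.* The function $G$ is even, and $E\psi(T_r)=EG(T_k)$. So (4) follows once we show
$$|G(b+1)-G(b-1)|\le2\qquad\text{for }1\le b\le k-1.\tag{5}$$
There is nothing to prove for $k\le1$, so we may assume $t\ge3$.

Let $Y$ be $T_m$ plus an independent uniform variable on $(-1,1)$. Its density $f$ is even and nonincreasing on $(0,\infty)$. Let $f_0$ be its maximum. For $s>0$, put $\omega(s)=f(s-b)-f(s+b)\in[0,f_0]$. Then
$$\tfrac12\big(G(b+1)-G(b-1)\big)=E\psi'(Y+b)=\int_0^\infty\psi'\omega.$$
This is at least $-1$, since $\psi'\ge-1$ and $\int_0^\infty\omega\le1$. In the other direction,
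$$\int_0^\infty\psi'\omega\le f_0\int_0^tH'+\int_t^\infty\omega-\int_0^t\omega\le tf_0+1-2\Pr(0<Y+b<t).$$
Because $0\le b\le t$, unimodality gives $\Pr(0<Y+b<t)\ge\int_0^tf$. So (5) holds provided
$$\frac1t\int_0^t\frac f{f_0}\ge\frac12.\tag{6}$$

To prove (6), let $s(y)$ be the nearest integer to $y$ with the parity of $m$, so that $f(y)=\frac12\Pr(T_m=s(y))$. The ratio in (2) is at least $1-2j/(m+2)$. Multiplying these ratios gives
$$\frac{f(y)}{f_0}\ge1-\frac{s(y)^2}{2(m+2)}.$$
This also holds outside the support, where the right side is nonpositive.

The average of $s(y)^2$ over $(0,t)$ is $(t^2-1)/3$ or $(t^2+2)/3$, depending on parity. Hence (6) holds if $t^2+2\le3(m+2)$. As $m\ge r-t+1$, it is enough that
$$t^2+3t\le3r+7.\tag{7}$$

By minimality of $t$, we have $\rho_{t-1}>\frac12$. The product in (3) then gives $r\ge4$ if $t=3$, and $r\ge7$ if $t=4$. The exponential bound in (3) gives $r>t(t-2)/\ln4$. For $t=5$ this means $r\ge11$. For $t\ge6$ it gives
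$$3r+7>2.16\,t(t-2)+7\ge t^2+3t.$$
So (7) holds in every case. ∎

**Proof of Theorem 1.** Let $U$ be a copy of $T_{n-r}$, independent of everything else. For integers $s\equiv r\pmod2$, put $h(s)=E\operatorname{sgn}(s+U)$, and interpolate linearly. The function $h$ is odd. Its slope between consecutive knots $j-1$ and $j+1$ is $\Pr(U=j)$. So $h$ is nondecreasing and concave on $[0,\infty)$, and $h(t)>0$. Thus $H=t\,h/h(t)$ satisfies the hypotheses of Lemma 1.

*Part (a).* Given $\mathbf x$ and the first $r$ opinions, the signs $\mathbf x\mathbf o_j$ for $j>r$ are independent with nonnegative means. Replacing them by fair signs cannot help the majority. Therefore
$$\Pr(M)\ge\Pr(\mathbf xS+U>0)=\frac12+\frac{h(t)}{2t}E[\mathbf xH(S)].$$
Pointwise, $\mathbf xH(S)\ge\mathbf xS-\psi(S)$. By (1) with $c=0$, and then Lemma 1,
$$E[\mathbf xH(S)]\ge\sum_{i\le r}|a_i|-E\psi(S)\ge-E\psi(T).$$
For the crowd of Section 3, we have $E[\mathbf xT]=0$ and
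$$\mathbf x\big(H(T)-T\big)=\sigma\big(H(|T|)-|T|\big)=-\psi(T).$$
All the inequalities are then equalities, so the lower bound just obtained is
$$\gamma(n,r)=\frac12-\frac{h(t)}{2t}E\psi(T).\tag{8}$$

*Part (b).* That crowd satisfies MI($r$). Its distribution is invariant under permuting the upstream individuals and under reversing all signs. Since $E[\mathbf xT]=0$, everyone has competence $\frac12$ in each state. So the bound is attained.

Now modify the state: with small probability $\eta>0$, independently, set $\mathbf x=\operatorname{sgn}T$ instead. The states remain equally likely. Each upstream individual has competence $p=\frac12+\eta E|T|/(2r)$ in both states. Let the downstream individuals be independently correct with this same probability. Classical Competence then holds, and $\Pr(M)\to\gamma(n,r)$ as $\eta\to0$. Taking $\mathbf c_i=\mathbf o_i$ realizes the distribution in Figure 1.

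*Part (c).* By (8), $\gamma(n,r)\le\frac12$, with equality exactly when $h(s)/s$ is constant on the positive values of $T$. For $r\le2$ there is only one such value. For odd $r\ge3$, we have $h(3)<3h(1)$, because $\Pr(U=2)<\Pr(U=0)$. For even $r\ge4$, we have $h(4)<2h(2)$, because $\Pr(U=3)<\Pr(U=1)$. ∎

Theorem 2 rests on a comparison with the normal law that holds at every group size. Let $N$ be standard normal.

**Lemma 2.** *For odd $n$, $P_n\ge J$ on $[0,1]$, with strict inequality on $(0,1)$. Moreover, $P_n\to J$ uniformly.*

*Proof.* We have $\Pr(|N|>z)=J(\rho)$ when $\rho=e^{-z^2/2}=E[|N|1_{\{|N|>z\}}]/E|N|$. The central limit theorem and uniform integrability therefore give $P_n\to J$ pointwise. The convergence is uniform because the functions are monotone and $J$ is continuous.

The function $J$ is strictly convex, since $J'(\rho)=2\varphi(0)/\sqrt{-2\ln\rho}$. The function $P_n$ is piecewise linear and agrees with $J$ at $0$ and $1$. Its other vertices are $(\rho_u,\Pr(|T_n|>u))$ for even $u$ with $0<u<n$. It suffices to show that these lie strictly above $J$.

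*Step 1: an integral representation.* In the beta integral for the binomial tail, substitute $\frac12(1-\tanh y)$ for the variable of integration. This gives, for even $0\le u<n$,
$$\Pr(|T_n|>u)=n\Pr(T_{n-1}=u)\int_0^\infty e^{-uy}\operatorname{sech}^{n+1}y\,dy.\tag{9}$$
Let $Y$ have density proportional to $\operatorname{sech}^{n+1}y$ on $(0,\infty)$. Dividing (9) by its value at $u=0$ yields
$$\Pr(|T_n|>u)=\rho_u\,Ee^{-uY}.$$
Similarly, $J(\rho_u)=\rho_u\,Ee^{-z|N|}$, where $z=\sqrt{-2\ln\rho_u}$. For $u>0$ the inequality in (3) is strict, so $z>u/\sqrt n$. With $V=|N|/\sqrt n$, it remains to prove
$$Ee^{-uY}\ge Ee^{-uV}.\tag{10}$$

*Step 2: $EY\le EV$.* For even $j\ge2$, let $A_j=\int_0^\infty y\operatorname{sech}^jy\,dy$ and $B_j=\int_0^\infty\operatorname{sech}^jy\,dy$. Integrate the identity
$$(\operatorname{sech}^j)''=j^2\operatorname{sech}^j-j(j+1)\operatorname{sech}^{j+2}$$
against $1$ and against $y$. This gives $j^2B_j=j(j+1)B_{j+2}$ and $j^2A_j-j(j+1)A_{j+2}=1$. Hence
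$$\frac{A_j}{B_j}-\frac{A_{j+2}}{B_{j+2}}=\frac1{j^2B_j}.$$
By (9) with $u=0$ and the standard bound on the central binomial coefficient,
$$1/B_j=(j-1)\Pr(T_{j-2}=0)=j\Pr(T_j=0)\le\sqrt{2j/\pi}.$$
Since $A_j/B_j\to0$, telescoping and the convexity of $y^{-3/2}$ give
$$EY\le\sqrt{\frac2\pi}\sum_{j=n+1,n+3,\dots}j^{-3/2}\le\sqrt{\frac2\pi}\cdot\frac12\int_n^\infty y^{-3/2}dy=\sqrt{\frac2{\pi n}}=EV.$$

*Step 3: crossing densities.* We use the sign-change argument of Karlin and Novikoff (1963). The log-ratio of the densities $f_Y$ and $f_V$ has derivative $ny-(n+1)\tanh y$. So it first decreases and then increases to infinity. Hence $\{f_Y<f_V\}$ is an interval with endpoints $0\le y_1<y_2<\infty$.

Let $L$ be the affine function that agrees with $e^{-uy}$ at $y_1$ and $y_2$. By convexity, $(e^{-uy}-L(y))(f_Y(y)-f_V(y))\ge0$ for all $y>0$. Since $L$ is decreasing, Step 2 gives
$$Ee^{-uY}-Ee^{-uV}\ge L(EY)-L(EV)\ge0.$$
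This proves (10). ∎

**Proof of Theorem 2.** The crowd attaining $\gamma(n,r)$ consists of $n$ independent fair signs, so it also satisfies MI($n$). Theorem 1(a) gives $\gamma(n,r)\ge\gamma(n,n)$. The remaining claims are Lemma 2 at $\rho=\frac12$. ∎

**Proof of Proposition 2.** Take $n$ independent fair opinions with sum $T$, and let $\sigma$ have weight $\frac12$. Set $\mathbf x=\operatorname{sgn}T$ if $\sigma=1$, and $\mathbf x=-F(\mathbf o_1,\dots,\mathbf o_n)$ otherwise. Then $E[\mathbf xT]\ge E[\sigma|T|]=0$. By anonymity, $E[\mathbf x\mathbf o_i]\ge0$ for each $i$. As $E\mathbf o_i=0$, both $E[\mathbf o_i1_{\{\mathbf x=1\}}]$ and $E[-\mathbf o_i1_{\{\mathbf x=-1\}}]$ equal $\frac12E[\mathbf x\mathbf o_i]$. So Minimal Competence holds. The rule is correct only if $\sigma=1$, which has probability $\gamma(n,n)$. ∎

**Proof of Theorem 3.** Here $r=n$.

*Part (a).* Since $E\mathbf x=0$, (1) gives $E[\mathbf xS]\ge nc+\sum|a_i|$. Couple each opinion with a fair sign from which it differs with probability $|a_i|/2$. This couples $S$ with $T=T_n$ so that $E|S-T|\le\sum|a_i|$. Then $E[\mathbf xS]\le E|S|$ gives $nc\le E|T|$, that is, $\kappa\le1$.

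For any $t>0$,
$$t\,E[\mathbf x\operatorname{sgn}S]\ge E[\mathbf xS]-E\big||S|-t\big|\ge nc-E\big||T|-t\big|.$$
Let $t$ and $\sigma$ have weight $(1+\kappa)/2$. Fair opinions with $\mathbf x=\sigma\operatorname{sgn}T$ have competence exactly $p$ and give equality throughout. So the minimum of $\Pr(M)$ is $P_n((1+\kappa)/2)$. Lemma 2 gives the second bound.

*Part (b).* Define $\tau>0$ by $4\varphi(\tau)-2\varphi(0)=\ell$. The claimed limit is $2\Phi(-\tau)$, and $\ell\le0.49$ implies $\tau>0.65>\ell$. Since $E|T_n|\sim\sqrt{2n/\pi}$, part (a) and Lemma 2 give $\limsup W(n,p_n)\le2\Phi(-\tau)$. We prove the matching lower bound along an arbitrary sequence of admissible distributions.

*Step 1: reduction to a normal variable.* Put $Z_n=S/\sqrt n$ and $\mu_n=EZ_n$, so that $\operatorname{Var}Z_n\le1$. Reversing signs and passing to a subsequence, we may assume $\mu_n\to\mu\in[0,\infty]$.

Suppose $\mu=\infty$, and let $\delta=\Pr(\mathbf x=-1)$. Competence and the Cauchy–Schwarz inequality give
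$$\delta\mu_n\le E[(\mu_n-Z_n)1_{\{\mathbf x=-1\}}]\le\sqrt\delta.$$
So $\delta\to0$. Also $\Pr(S>0)\to1$ by Chebyshev's inequality, and hence $\Pr(M)\to1$.

Suppose $\mu<\infty$. By (1) with $c=0$,
$$\sum a_i^2\le\sum|a_i|\le E[\mathbf xS]\le E|S|=O(\sqrt n).$$
So $\operatorname{Var}Z_n\to1$, and Lindeberg's theorem applies. Along a further subsequence, $(\mathbf x,Z_n)$ converges in law to a pair $(\mathbf x,Z)$, where $Z$ is normal with mean $\mu$ and variance $1$. Moreover, $\Pr(M)\to\Pr(\mathbf xZ>0)$. Summing (1) over $i$ and using uniform integrability gives
$$E[\mathbf xZ]\ge\ell+|\mu-\ell E\mathbf x|.\tag{11}$$

*Step 2: a family of lower bounds.* For $0\le k\le\ell$, put $\Delta(\mu,k)=E|Z+k-\tau\operatorname{sgn}Z|$. By (11),
$$\tau E[\mathbf x\operatorname{sgn}Z]\ge E[\mathbf xZ]+kE\mathbf x-\Delta(\mu,k)\ge\ell+\frac{k\mu}\ell-\Delta(\mu,k).$$
Equality holds when $\mu=k=0$ and $\mathbf x=\operatorname{sgn}(|Z|-\tau)\operatorname{sgn}Z$. In that case $\Pr(\mathbf xZ>0)=2\Phi(-\tau)$. It therefore suffices to find, for each $\mu\ge0$, some $k\in[0,\ell]$ with
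$$\Delta(\mu,k)\le\Delta(0,0)+k\mu/\ell.\tag{12}$$

Let $g(y)=E|N+y|$, so that $g'=2\Phi-1$ and $g''=2\varphi$. Since $k\le\tau$, checking the two signs of $Z$ shows that
$$|Z+k-\tau\operatorname{sgn}Z|=|Z+k-\tau|+|Z+k+\tau|-\tau-|Z|-k\operatorname{sgn}Z.$$
Hence
$$\Delta(\mu,k)=g(\mu+k-\tau)+g(\mu+k+\tau)-\tau-g(\mu)-kg'(\mu).$$

*Case 1: $\mu\le\ell$.* Take $k=\mu$. The function $g$ is even, and $2\varphi(0)(1-y^2/2)\le g''(y)\le2\varphi(0)$. Therefore
$$\begin{aligned}\Delta(\mu,\mu)-\Delta(0,0)&\le\varphi(0)\Big[8\mu^2-\Big(\mu^2-\frac{\mu^4}{12}\Big)-\Big(2\mu^2-\frac{\mu^4}3\Big)\Big]\\&=\varphi(0)\Big(5+\frac{5\mu^2}{12}\Big)\mu^2\le2.035\,\mu^2\le\frac{\mu^2}\ell,\end{aligned}$$
where the last two steps use $\mu\le\ell\le0.49$. This is (12).

*Case 2: $\mu>\ell$.* Take $k=\ell$. We have $\partial\Delta/\partial\mu\le1$, because $g'(\mu+k-\tau)\le g'(\mu)$, $g'\le1$ and $g''\ge0$. Using Case 1,
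$$\Delta(\mu,\ell)\le\Delta(\ell,\ell)+\mu-\ell\le\Delta(0,0)+\mu.$$
This is again (12).

*Part (c).* The limit in (b) is strictly increasing in $\ell$ and equals $\frac12$ at $\ell^*<0.49$. For $\ell>0.49$, use the fact that $W(n,p)$ is nondecreasing in $p$. ∎

**Proof of Theorem 4.** *Part (a).* By symmetry, assume $\delta=\Pr(\mathbf x=-1)\le\frac12$. Put $\theta_i=\Pr(\mathbf o_i=1)$, so that $\theta_i\ge p-\delta$. Raising each $\theta_i$ to at least $p$ changes the law of the opinions by at most $n\delta$ in total variation. Hence
$$1-\Pr(M)\le\delta+\Pr(S<0)\le1-\beta_{n,p}+(n+1)\delta.\tag{13}$$

It remains to bound $\delta$, which we may assume positive. Put $v_i=\Pr(\mathbf o_i=1\mid\mathbf x=-1)\le1-p$. Let $K(v,\theta)$ be the relative entropy of a Bernoulli($v$) law with respect to a Bernoulli($\theta$) law.

The law of the opinions given $\mathbf x=-1$ has density at most $1/\delta$ with respect to their unconditional law, which is a product. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. So
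$$\sum_iK(v_i,\theta_i)\le\ln(1/\delta).\tag{14}$$

We have $\theta_i-v_i\ge(1-\delta)c\ge c/2$. Pinsker's inequality and (14) give $\delta\le\delta_n:=e^{-nc^2/2}$. For large $n$, it follows that $K(v_i,\theta_i)\ge K(1-p,p-\delta_n)$. Using (14) again,
$$\delta\le e^{-nK(1-p,p)+o(n)},$$
where the $o(n)$ term depends only on $p$.

On the other hand, $1-\beta_{n,p}=e^{-nK(1/2,p)+o(n)}$ by Stirling's formula, and $K(\frac12,p)<K(1-p,p)$. So the last term of (13) is $o(1-\beta_{n,p})$, uniformly. We may take $\varepsilon_n\ge0$.

*Part (b).* Fix a value of $\boldsymbol\chi$ and work conditionally on it. The opinions are then independent.

*Case 1: every possible state gives an easy problem.* Apply (a).

*Case 2: every possible state gives a hard problem.* Apply (a) with $-\mathbf x$ in place of $\mathbf x$.

*Case 3: a state $x$ gives an easy problem and $-x$ gives a hard one.* In both states, each individual holds opinion $x$ with probability $p$. So the majority opinion is $x$ with probability $\beta_{n,p}$. Whenever it is, the majority is correct exactly if the problem is easy. The probabilities of these two events therefore differ by at most $1-\beta_{n,p}$.

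Averaging over $\boldsymbol\chi$ completes the proof. ∎
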